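# Algebraic Multilevel Preconditioning in the Plane for Every C.-B.-S. Constant γ < 1

Claude

*Autonomous unpublished manuscript*

**Summary.** We study finite element stiffness matrices $A$ of order $N$, for scalar equations or systems, on uniformly refined triangulations of a plane polygon. We make the two usual assumptions of algebraic multilevel methods: the constant $\gamma$ in the strengthened C.-B.-S. inequality is less than one, and the blocks belonging to the new nodes have condition numbers at most $\beta$. The polynomial preconditioners of Axelsson and Vassilevski are then of optimal order if $\gamma^2<\frac89$, and their hybrid variant if $\gamma^2<\frac{15}{16}$. For every $\gamma<1$ and $0<\delta\le\frac14$ we construct a multilevel matrix $M$ with $(1-\delta)M\le A\le(1-\delta)^{-1}M$, whose storage and work per solution are

$$O\Big(N\Big(\log\frac{\beta}{1-\gamma^2}+\log\log\frac1\delta\Big)\Big).$$

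For fixed $\gamma,\beta,\delta$, the computation of $M$ also takes $O(N)$ operations if $\gamma^2<1-16^{-1/(\omega-2)}$, where $\omega$ is the exponent of the matrix multiplication algorithm used. This limit exceeds $\frac{15}{16}$ as soon as $\omega<3$. For larger $\gamma$ our bound for this one-time work is superlinear. The results hold in exact arithmetic and are asymptotic, with large constants.

*Subject Classifications:* AMS(MOS): 65F08, 65F10, 65N30, 65N55.

## 1 Introduction

A preconditioner for a finite element matrix of order $N$ is called optimal if it is spectrally equivalent to that matrix and a system with it can be solved in $O(N)$ operations. It is desirable to obtain such preconditioners from algebraic properties of the mesh hierarchy, since regularity and uniform ellipticity are lost when the coefficients vary strongly.

Axelsson and Vassilevski [2] used two such properties, both known from two-level methods [1]. One is the strengthened Cauchy–Bunyakowski–Schwarz (C.-B.-S.) inequality, with constant $\gamma<1$. The other is a bound $\beta$ for the condition numbers of the matrix blocks belonging to the new nodes. Put $\kappa=(1-\gamma^2)^{-1}$. Their main result, Theorem 3.1 of [2], gives spectral equivalence when each Schur complement is approximated by a Chebyshev polynomial of degree $\nu>\kappa^{1/2}$. For uniform refinement in the plane the work is $O(N)$ if $\nu\le3$, which leads to the condition $\gamma^2<\frac89$.

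Later versions retain a condition of this kind. This is the case for approximate pivot blocks [3], for inner Krylov iterations [14, 20] and for momentum iterations [19]. Vassilevski [24] applies the polynomial only on every $k_0$-th level. If nothing but $\gamma$ is known, the growth of the condition number over $k_0$ levels is bounded by $\kappa^{k_0}$. One then needs $\kappa^{k_0/2}<\nu<4^{k_0}$, which is possible for some $k_0$ precisely when $\gamma^2<\frac{15}{16}$. We know of no published result which goes further under the two assumptions alone.

There are also methods which do not refer to $\gamma$. Nested dissection [10, 18] needs $O(N\log N)$ storage and work per solution. The linear-work method of Koutis and Miller [16] treats planar graph Laplacians, and through [5] scalar diffusion on well-shaped elements, but not general element matrices. Ho and Ying [12] and Cambier et al. [7] compress the separators in nested dissection. The cost of their methods depends on the resulting ranks, and classical rank estimates, such as those of Bebendorf and Hackbusch [4], rely on uniform ellipticity.

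Here we show that, for uniform refinement in the plane, *the two assumptions give an optimal preconditioner for every $\gamma<1$*. The work per solution grows only like $\log(\kappa\beta)$. The relative condition number can be made $1+O(\delta)$ for an additional $O(N\log\log\delta^{-1})$ operations per solution. For fixed parameters, the computation of the preconditioner is of optimal order as well if $\kappa^{\omega-2}<16$, where $\omega$ is the exponent of matrix multiplication. With Strassen's algorithm this covers $\gamma^2\le\frac{30}{31}$, and with the recent algorithms of [21, 22] it covers $\gamma^2<1-2^{-16}$.

We use no inner iterations. Instead, each coarse space is enlarged by some functions attached to its edges. The scheme of eliminating interiors and compressing edges is that of [7, 12], and the exact treatment of piecewise polynomials follows an idea of Klockiewicz and Darve [15]. The new part is the bound for the ranks. An edge made of $L$ fine edges needs essentially $L^{\alpha_0}$ functions, where

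$$\alpha_0=\frac{\log\kappa}{\log(4\kappa)}<1, \tag{1.1}$$

and this remains true after the compressions made on finer levels. The proof combines a Caccioppoli type inequality on thin strips with a comparison of determinants. The latter device is a form of Horn's inequality [13]. It was applied to harmonic functions by Li and Wang [17], and recently by Hauck, Ma and Peterseim [11].

In Section 2 we state the assumptions and derive the preconditioning matrices. In Section 3 we estimate the condition number, the ranks and the work. Section 4 contains an application to plane elasticity and a discussion of the limitations.

## 2 Derivation of the Preconditioning Matrices

Let $\tau_1$ be a triangulation of a plane polygonal domain $\Omega$. For $k<l$, let $\tau_{k+1}$ arise from $\tau_k$ by joining the midpoints of the edges of every triangle. Let $V_k$ be the space of continuous $\mathbf R^q$-valued functions which are polynomials of degree at most $p$ on each triangle of $\tau_k$ and vanish on $\partial\Omega$. The sets $N_k$ of Lagrange nodes are nested, and $I_k$ denotes nodal interpolation onto $V_k$. At most

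$$m_0=q(p+1)(p+2)/2$$

nodal basis functions of $V_k$ are nonzero on one triangle of $\tau_k$.

On $V=V_l$, of dimension $N$, we consider a positive definite form

$$a(u,v)=\sum_{T\in\tau_l}a_T(u,v). \tag{2.1}$$

Each $a_T$ is symmetric, positive semidefinite, and depends only on the restrictions of $u$ and $v$ to $T$. For a union $\Omega'$ of triangles, $a_{\Omega'}$ is the corresponding part of the sum. The norm $\|\cdot\|$, orthogonality and the orthogonal projection $\Pi_X$ onto a subspace $X$ refer to $a$.

Let $A^{(k)}$ be the matrix of $a$ in the nodal basis of $V_k$, and let $A=A^{(l)}$. Let $A_{11}^{(k+1)}$ be the block of $A^{(k+1)}$ belonging to $N_{k+1}\setminus N_k$. We assume that, for some $\gamma<1$, $\beta\ge1$ and all $1\le k<l$,

$$|a(u,w)|\le\gamma\|u\|\,\|w\|\qquad\text{for } u\in V_k,\ w\in V_{k+1},\ I_kw=0, \tag{2.2}$$

$$\operatorname{diag}A_{11}^{(k+1)}\le\beta A_{11}^{(k+1)}. \tag{2.3}$$

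Condition (2.3) holds if the condition number of $A_{11}^{(k+1)}$, with or without diagonal scaling, is at most $\beta$. Neither condition is required elementwise. We write $\kappa=(1-\gamma^2)^{-1}$.

The hierarchical functions of level $n$ are the nodal basis functions of $V_n$ at the nodes of $N_n\setminus N_{n-1}$. For an edge or triangle $\sigma$ of $\tau_k$, let $W_k(\sigma)$ be spanned by the hierarchical functions of levels $n>k$ whose node lies in the relative interior of $\sigma$. Then

$$V=V_k\oplus\bigoplus_\sigma W_k(\sigma),\qquad v=I_kv+\sum_\sigma D_\sigma v,\quad D_\sigma v\in W_k(\sigma). \tag{2.4}$$

Edges and triangles are taken to be closed. On each of them, an interpolant is determined by the values at the nodes lying there. This has three consequences, which we use freely.

- A function in $W_k(\sigma)$ vanishes on $N_k$ and on every edge or triangle of $\tau_k$ which does not contain $\sigma$.
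- $D_\sigma v$ depends only on the restriction of $v$ to $\sigma$.
- For a triangle $T$, the space $W_k(T)$ consists of all $v\in V$ which vanish on $N_k$ and outside $T$.

The letters $E$ and $T$ denote edges and triangles. Two different edges of one triangle are called neighbours, written $E\sim E'$. An edge has at most four neighbours.

**Lemma 2.1.** *Let $K_0=1$ and $K_j=m_0\beta j^2\kappa^j$ for $j\ge1$. Then, summing over the edges of $\tau_{l-j}$,*

$$\sum_E\|D_Ev\|^2\le K_j\|v\|^2,\qquad v\in V.$$

*Proof.* For $j=0$ the sum vanishes. Let $j\ge1$, $l-j<n\le l$ and $w_n=I_nv-I_{n-1}v$. By (2.2), both $\|I_{n-1}v\|^2$ and $\|w_n\|^2$ are at most $\kappa\|I_nv\|^2$. Hence $\|w_n\|^2\le\kappa^j\|v\|^2$.

Write $w_n=\sum c_\phi\phi$ in the hierarchical functions of level $n$, and let $w_{n,E}$ be the part with nodes in $E$. The Cauchy inequality on each triangle and (2.3) give

$$\sum_E\|w_{n,E}\|^2\le m_0\sum_\phi c_\phi^2\|\phi\|^2\le m_0\beta\|w_n\|^2 .$$

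Since $D_Ev$ is the sum of the $j$ functions $w_{n,E}$, the result follows. □

We now define spaces $V=U_l\supset U_{l-1}\supset\dots\supset U_1$. We say that a space $U$ *splits on level $k$* if $U=V_k\oplus\bigoplus_\sigma(U\cap W_k(\sigma))$. A space which splits on level $k+1$ also splits on level $k$. Indeed, every hierarchical function of level $k+1$, and every space $W_{k+1}(\sigma')$, lies in some $W_k(\sigma)$.

Suppose that $U_{k+1}$ splits on level $k+1$, and put

$$Y_k(\sigma)=U_{k+1}\cap W_k(\sigma),\quad Y_k=\bigoplus_{T\in\tau_k}Y_k(T),\quad H_k=I-\Pi_{Y_k},\quad X_k(E)=H_kY_k(E).$$

The spaces $Y_k(T)$ are mutually orthogonal, and $H_k$ acts on each triangle separately. Thus a function in $X_k(E)$ vanishes on $N_k$ and on all triangles which do not contain $E$. Also $H_k$ is one-to-one on $Y_k(E)$.

Given subspaces $G_k(E)\subset X_k(E)$, to be chosen below, we define

$$C_k(E)=\{y\in Y_k(E):y\perp G_k(E)\},\qquad U_k=V_k\oplus\bigoplus_EC_k(E)\oplus Y_k .$$

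Then $U_k$ splits on level $k$. Since $G_k(E)\perp Y_k$, the space $X_k(E)$ is the orthogonal sum of $G_k(E)$ and $H_kC_k(E)$. Therefore

$$U_{k+1}=U_k\oplus\bigoplus_EG_k(E). \tag{2.5}$$

Every $v\in V$ now has a unique representation $v=u+\sum_{k,E}g_{k,E}$ with $u\in U_1$ and $g_{k,E}\in G_k(E)$. If $\underline v$ is the nodal vector of $v$, the preconditioning matrix $M$ is defined by

$$\underline v^tM\underline v=\|u\|^2+\sum_{k,E}\|g_{k,E}\|^2. \tag{2.6}$$

### Choice of the Spaces $G_k(E)$

Let $0<\delta\le\frac14$, and put

$$\mu=\log_2(8m_0\kappa\beta),\qquad\xi=\mu+\log_2\delta^{-1}.$$

Note that $\mu\ge4$ and $K_j\le2^{(\mu-1)j}$. Let $b$ be the least positive integer with $2^b\ge2^{26}\xi^2b^2$, so that $b=O(\log\xi)$. We put $j_0=0$ and, for $i\ge1$,

$$j_i=bi+i^2,\qquad\varepsilon_i=\frac{2^{-i}\delta}{8K_{j_i}^{1/2}},\qquad\theta_i=\frac{\varepsilon_i^2}{4m_02^{j_i}}. \tag{2.7}$$

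The levels $k=l-j_i\ge1$, $i\ge1$, are called *compression levels*. On all other levels we take $G_k(E)=\{0\}$, so that $U_k=U_{k+1}$.

We count arithmetic operations, square roots and comparisons. Let $2<\omega\le3$ be such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. The same bound then holds for the inversion and Cholesky factorization of positive definite matrices [6, 23]. The selection rule in the next lemma is known as the approximate linear dependence test [9].

**Lemma 2.2.** *Let $0\le B\le I$ be a symmetric matrix of order $m$, and let $0<\theta<1$. In $O(m^\omega)$ operations one can compute bases of a subspace $G\subset\mathbf R^m$ and of its Euclidean orthogonal complement such that*

a) *$x^tBx\le m\theta\,x^tx$ for $x\in G$;*

b) *$\operatorname{codim}G\le2r$, where $r$ is the number of eigenvalues of $B$ exceeding $\theta^2$.*

*Proof.* Go through the indices $1,\dots,m$. If the diagonal entry of the current Schur complement exceeds $\theta$, use it as a pivot in symmetric Gaussian elimination. Otherwise skip the index. Let $P$ be the set of pivot indices, and let $G=\{x:(Bx)_P=0\}$. The columns of $B$ with indices in $P$ form a basis of the complement of $G$.

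For $x\in G$, the number $x^tBx$ equals the quadratic form of the final Schur complement at the components of $x$ outside $P$. Diagonal entries do not increase during elimination, so this semidefinite matrix has trace at most $m\theta$. This proves a).

If $|P|\ge r$, eigenvalue interlacing gives $\theta^{|P|}\le\det B_{PP}\le\theta^{2(|P|-r)}$. Hence $|P|\le2r$, which proves b).

To find $P$, treat the first half of the indices recursively. Then eliminate the pivots found from the second diagonal block, in $O(m^\omega)$ operations, and treat that block recursively. The total is $O(m^\omega)$. A basis of $G$ is obtained from $B_{PP}^{-1}$. □

On the level $k=l-j_i$, let $X^0(E)=\{x\in X_k(E):x\perp V_k\}$. Its codimension in $X_k(E)$ is at most $2m_0$, and its dimension is at most $m_02^{j_i}$. Let $B_E$ be the matrix, in an orthonormal basis of $X^0(E)$, of the form

$$\frac14\sum_{E'\sim E}\|\Pi_{X_k(E')}x\|^2. \tag{2.8}$$

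We take for $G_k(E)$ the subspace given by Lemma 2.2 for $B=B_E$ and $\theta=\theta_i$. By part a) and (2.7),

$$G_k(E)\perp V_k,\qquad|a(g,x)|\le\varepsilon_i\|g\|\,\|x\|\quad\text{for }g\in G_k(E),\ x\in X_k(E'),\ E'\sim E. \tag{2.9}$$

### Implementation

With $C_l(E)=Y_l=\{0\}$, let

$$d_j=m_0+\max_E\dim C_{l-j}(E),\qquad0\le j<l.$$

The space $Y_k(E)$ is spanned by the spaces $C_{k+1}$ of the two halves of $E$ and by at most $pq\le m_0$ hierarchical functions. Therefore

$$d_0=m_0,\qquad d_j\le2d_{j-1}. \tag{2.10}$$

Let $Z_k=H_kU_k$, so that $Z_l=V$. As a basis of $Z_k$ we use the images under $H_k$ of the nodal basis of $V_k$ and of bases of the spaces $C_k(E)$. At most $3d_{l-k}$ of these functions are nonzero on a triangle of $\tau_k$. Their stiffness matrix $S^{(k)}$ is thus assembled from element matrices of at most this order. Only these matrices, and not the functions, are computed. We have $S^{(l)}=A$.

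Since $Y_{k+1}\subset Y_k$, we have $H_kH_{k+1}=H_k$, and $Y_k$ is the orthogonal sum of $Y_{k+1}$ and the spaces $F_k(T)=Y_k(T)\cap Z_{k+1}$. We pass from level $k+1$ to level $k$ by three changes of basis.

1. Replace the nodal basis of $V_{k+1}$ by the two-level hierarchical basis. The new nodes and the edges of $\tau_{k+1}$ inside $T\in\tau_k$ now carry a basis of $F_k(T)$.
2. Eliminate the unknowns of $F_k(T)$ in each triangle. This applies $H_k$ to the other basis functions, and leaves bases of $H_kV_k$ and of the spaces $X_k(E)$.
3. On a compression level, split each $X_k(E)$ into $G_k(E)$ and $H_kC_k(E)$. A Cholesky factorization and at most $2m_0$ reflections give an orthonormal basis of $X^0(E)$. The matrix $B_E$ is formed from the blocks of $E$ and its neighbours, and Lemma 2.2 is applied.

If $J_k$ is the product of the three transformations, then

$$J_k^tS^{(k+1)}J_k=\begin{bmatrix}S_F&0&0\\0&S_G&*\\0&*&S^{(k)}\end{bmatrix},$$

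where $S_F$ is block diagonal with one block for each triangle. Let $\hat S_G$ be the block diagonal part of $S_G$, with one block for each edge. Put $M^{(1)}=S^{(1)}$ and

$$M^{(k+1)^{-1}}=J_k\operatorname{diag}\big(S_F^{-1},\hat S_G^{-1},M^{(k)^{-1}}\big)J_k^t,\qquad k=1,\dots,l-1.$$

The space $U_1$ is the orthogonal sum of $Z_1$ and all the $F_k(T)$. Hence $M^{(l)}$ is the matrix $M$ of (2.6), and a solution with $M$ is a single V-cycle.

The step from level $l-j$ involves $O(N4^{-j})$ dense blocks of order $O(d_j)$. The matrix $S^{(1)}$ has order $O(d_{l-1})$. Let $w_{\rm sol}$ denote the storage plus the work for one solution with $M$, and $w_{\rm set}$ the work to compute $M$ from the element matrices of $\tau_l$. Then

$$w_{\rm sol}\le C_0N\sum_{j<l}4^{-j}d_j^2,\qquad w_{\rm set}\le C_0N\sum_{j<l}4^{-j}d_j^{\,\omega}. \tag{2.11}$$

Here $C_0$ depends only on $p$, $q$, the number of triangles in $\tau_1$ and, in the second bound, the multiplication algorithm.

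## 3 The Relative Condition Number of $M$ and the Size of the Edge Spaces

We first compare two consecutive levels.

**Lemma 3.1.** *Let $k=l-j_i$, $u\in U_k$, $g_E\in G_k(E)$ and $g=\sum_Eg_E$. With $|g|^2=\sum_E\|g_E\|^2$ we have*

$$\big|\,\|u+g\|^2-\|u\|^2-|g|^2\big|\le2^{-i}\delta\,(\|u\|^2+|g|^2).$$

*Proof.* Expand $u$ by (2.4). The function $g_E$ is orthogonal to $V_k$, $Y_k$ and $C_k(E)$. Because of its support, it is also orthogonal to $W_k(E')$ if $E'$ is neither $E$ nor a neighbour of $E$. Hence

$$a(g_E,u)=\sum_{E'\sim E}a(g_E,H_kD_{E'}u).$$

By (2.9), $\|H_k\|\le1$ and Lemma 2.1,

$$2|a(g,u)|\le8\varepsilon_iK_{j_i}^{1/2}|g|\,\|u\|\le4\varepsilon_iK_{j_i}^{1/2}(\|u\|^2+|g|^2).$$

Similarly, (2.9) gives $\big|\|g\|^2-|g|^2\big|\le4\varepsilon_i|g|^2$. Add the two estimates and use (2.7). □

Let $Q_k$ be the projection of $V$ onto $U_k$ along the spaces $G_n(E)$, $k\le n<l$.

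**Theorem 3.1.** *Assume* (2.2) *and* (2.3). *Then*

a) *$(1-\delta)M\le A\le(1-\delta)^{-1}M$;*

b) *$\|Q_kv\|^2\le2\|v\|^2$, and $Q_kv=v$ on $N_k$. If $v$ vanishes on a triangle of $\tau_k$, then so does $Q_kv$.*

*Proof.* We have $\prod_i(1-2^{-i}\delta)\ge1-\delta$ and $\prod_i(1+2^{-i}\delta)\le(1-\delta)^{-1}$. Repeated use of Lemma 3.1 therefore gives a) and the norm estimate in b).

Let $n\ge k$, and write $v\in U_{n+1}$ as $u+\sum_Eg_E$ by (2.5). All $g_E$ vanish on $N_n\supset N_k$. Suppose that $v$ vanishes on $T\in\tau_n$. For an edge $E$ of $T$ we have $0=H_nD_Ev=H_nD_Eu+g_E$. The two terms on the right are orthogonal, so $g_E=0$. The other $g_E$ vanish on $T$, and hence so does $u$. Since a triangle of $\tau_k$ is a union of triangles of $\tau_n$, the rest of b) follows by induction. □

### A Recursion for the Numbers $d_j$

**Lemma 3.2.** *Let $0\le f_0\le f_1\le\dots\le f_n$ be quadratic forms on a finite-dimensional space, and let $0<\rho<1$. Suppose that for each $t<n$ we have $f_t\le\rho f_{t+1}$ on a subspace of codimension at most $d$. Then $f_0\le\rho^{n/2}f_n$ on a subspace of codimension at most $2d$.*

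*Proof.* We may assume $n\ge1$. Let $m$ be the number of positive eigenvalues of $f_0-\rho^{n/2}f_n$. It suffices to show that $m\le2d$, so let $m>d$.

Restrict all forms to an $m$-dimensional subspace on which $f_0-\rho^{n/2}f_n$ is positive definite. There every $f_t$ is positive definite. The eigenvalues of $f_t$ relative to $f_{t+1}$ are at most $1$, and by the minimax principle at least $m-d$ of them are at most $\rho$. Thus

$$\rho^{nm/2}<\frac{\det f_0}{\det f_n}=\prod_{t<n}\frac{\det f_t}{\det f_{t+1}}\le\rho^{n(m-d)},$$

which gives $m<2d$. □

Put

$$\Lambda_i=2^{j_i-j_{i-1}}=2^{b+2i-1},\qquad n_i=\lceil64\ln(2/\theta_i)\rceil .$$

By (2.7), $\log_2(2/\theta_i)\le6+\mu+\mu j_i+2i+2\log_2\delta^{-1}\le4\xi j_i$. Hence $n_i\le180\,\xi j_i\le360\,\xi bi^2$. Since $i^4\le2\cdot4^i$, the choice of $b$ gives

$$96\,n_i^2\le2^{25}\xi^2b^24^i\le\Lambda_i. \tag{3.1}$$

Further, let $h_i$ be the largest integer $h$ with $0\le h\le j_{i-1}$ and

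$$2^{j_{i-1}-h}\ge1+3K_h^{1/2}\ln K_h. \tag{3.2}$$

It exists because $h=0$ satisfies (3.2).

We now fix a compression level and abbreviate

$$j=j_i,\quad j'=j_{i-1},\quad h=h_i,\quad\Lambda=\Lambda_i,\quad k=l-j,\quad k'=l-j',\quad k''=l-h.$$

Then $k<k'\le k''$. There is no compression level strictly between $k$ and $k'$, so $U_{k+1}=U_{k'}$. We call this space $U$, and put $Q=Q_{k'}$.

Let $E$ be the common edge of two triangles $T,T^*\in\tau_k$. (For an edge on $\partial\Omega$ all edge spaces are zero.) Let $V_E$ consist of those $v\in V$ which vanish on $N_k$ and on all other triangles of $\tau_k$. Such functions vanish on $\partial T\setminus E$, and $X_k(E)\subset U\cap V_E$.

Let $\lambda$ be the barycentric coordinate of $T$ which vanishes on $E$. For $0\le s<1$ put $T(s)=\{x\in T:\lambda(x)\ge s\}$ and

$$V^+(s)=\{v\in V_E:v=0\text{ outside }T(s)\},\qquad V^-(s)=\{v\in V_E:v=0\text{ on }T(s)\}.$$

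Let $U^\pm(s)=U\cap V^\pm(s)$. If $s$ is a multiple of $1/\Lambda$, then $T(s)$ is a union of triangles of $\tau_{k'}$. In this case (2.1) and Theorem 3.1 b) give

$$V^+(s)\perp V^-(s),\qquad U^+(s)\subset Y_k(T),\qquad QV^\pm(s)\subset U^\pm(s). \tag{3.3}$$

**Lemma 3.3.** *Let $s\ge0$ be a multiple of $1/\Lambda$ and $s'=s+1/\Lambda<1$. There is a subspace of $V_E$, of codimension at most $3m_02^{j-h}$, in which every $v$ can be written as*

$$v=v^++v^-,\qquad v^+\in V^+(s),\quad v^-\in V^-(s'),\quad\|v^-\|^2\le8\|v\|^2 .$$

*Proof.* Let $K=K_h$, $n=2^{j'-h}$, $d=m_02^{j-h}$, and $s_t=s'-t2^{h-j}$ for $0\le t\le n$. Then $s_0=s'$ and $s_n=s$. The segments $L_t=\{x\in T:\lambda(x)=s_t\}$ are consecutive mesh lines of $\tau_{k''}$. Let $\Sigma_t$ be the strip of $T$ between $L_t$ and $L_{t+1}$.

For $t<n$, let $R_tv$ be the sum of the $D_{E''}v$ over the edges $E''\subset L_t$ of $\tau_{k''}$. No two of these edges belong to one triangle, so the terms are orthogonal. By Lemma 2.1 the form

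$$\hat a(u,v)=a(u,v)+K^{-1}\sum_{t<n}a(R_tu,R_tv)$$

satisfies $\|v\|^2\le\hat a(v,v)\le2\|v\|^2$. Let $Z$ be the $\hat a$-orthogonal complement of $V^+(s)$ in $V_E$. On $Z$ define

$$f_t(z)=a_{T(s_t)}(z,z)+K^{-1}\sum_{r<t}\|R_rz\|^2,\qquad0\le t\le n.$$

These forms increase with $t$, and $f_n(z)\le\hat a(z,z)$.

Let $t<n$, and let $z\in Z$ vanish at the nodes of $N_{k''}$ on $L_t$. This imposes at most $d$ linear conditions, and implies $z=R_tz$ on $L_t$. Both $z$ and $R_tz$ vanish on the other two sides of $T(s_t)$. Hence the function

$$\chi_tz=\begin{cases}z&\text{on }T(s_t),\\R_tz&\text{elsewhere}\end{cases}$$

is continuous. It vanishes on $N_k$ and outside $T(s_{t+1})$, so it belongs to $V^+(s)$. Comparing traces on the segments, we find $R_r\chi_tz=R_rz$ for $r\le t$ and $R_r\chi_tz=0$ for $r>t$. Therefore

$$0=\hat a(z,\chi_tz)=f_t(z)+K^{-1}\|R_tz\|^2+a_{\Sigma_t}(z,R_tz).$$

It follows that

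$$f_t(z)\le a_{\Sigma_t}(z,z)^{1/2}\|R_tz\|\le\tfrac12K^{1/2}\big(a_{\Sigma_t}(z,z)+K^{-1}\|R_tz\|^2\big)=\tfrac12K^{1/2}\big(f_{t+1}(z)-f_t(z)\big).$$

Thus $f_t\le\rho f_{t+1}$ on a subspace of $Z$ of codimension at most $d$, where

$$\rho=\frac{K^{1/2}}{2+K^{1/2}}\le\exp\Big(-\frac{2}{3K^{1/2}}\Big).$$

By (3.2), $\rho^{(n-1)/2}\le K^{-1}$. Lemma 3.2, applied to $f_1,\dots,f_n$, shows that $Kf_1\le f_n$ on a subspace of $Z$ of codimension at most $2d$. Adding the conditions on $L_0$, we obtain a subspace $Z'$ of codimension at most $3d$ on which

$$\|\chi_0z\|^2\le a_{T(s_0)}(z,z)+\|R_0z\|^2\le Kf_1(z)\le\hat a(z,z).$$

The required subspace is $V^+(s)\oplus Z'$. For $v=v_0+z$ in it, take $v^+=v_0+\chi_0z$ and $v^-=z-\chi_0z$. Then $\|v^-\|^2\le4\hat a(z,z)\le4\hat a(v,v)\le8\|v\|^2$. □

The functions $\chi_tz$ need not lie in the compressed space $U$. We return to $U$ by means of $Q$, and use Lemma 3.2 a second time.

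**Lemma 3.4.** *For $x\in X_k(E)$, let $x^-$ be the orthogonal projection of $x$ onto $U^-(n_i/\Lambda)$. Then*

$$\|x-x^-\|\le\tfrac12\theta_i\|x\|$$

*on a subspace of $X_k(E)$ of codimension at most $6m_02^{j-h}$.*

*Proof.* By (3.1), $n_i/\Lambda<\frac12$. For $0\le t\le n_i$ put

$$x_t=x-\Pi_{U^-(t/\Lambda)}x\in U\cap V_E.$$

Since $x\perp Y_k(T)$, (3.3) gives $x_t\perp U^+(t/\Lambda)$. The spaces $U^-(s)$ increase with $s$, so $x_t-x_{t+1}$ is the orthogonal projection of $x_t$ onto $U^-((t+1)/\Lambda)$.

Let $t<n_i$, and suppose that $x_t$ lies in the subspace of Lemma 3.3 for $s=t/\Lambda$. This imposes at most $3m_02^{j-h}$ conditions on $x$. Then $x_t=Qx_t=Qv^++Qv^-$, where

$$Qv^+\in U^+(t/\Lambda),\qquad Qv^-\in U^-((t+1)/\Lambda),\qquad\|Qv^-\|\le4\|x_t\|.$$

Hence $\|x_t\|^2=a(x_t,Qv^-)\le4\|x_t-x_{t+1}\|\,\|x_t\|$, and so

$$\|x_{t+1}\|^2=\|x_t\|^2-\|x_t-x_{t+1}\|^2\le\tfrac{15}{16}\|x_t\|^2 .$$

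Apply Lemma 3.2 to the forms $\|x_t\|^2$ in reverse order. On a subspace of the stated codimension we get

$$\|x-x^-\|^2\le\big(\tfrac{15}{16}\big)^{n_i/2}\|x\|^2\le e^{-n_i/32}\|x\|^2\le\tfrac14\theta_i^2\|x\|^2.\qquad\square$$

**Lemma 3.5.** *For $i\ge1$ with $j_i<l$,*

$$d_{j_i}\le99\,m_02^{j_i-h_i}+48\,n_i^2\,d_{j_{i-1}}. \tag{3.4}$$

*Proof.* Let $E\sim E'$ be interior edges of the mesh which belong to $T\in\tau_k$, and let $\lambda'$ be the barycentric coordinate vanishing on $E'$. For $x\in X_k(E)$ and $y\in X_k(E')$, define $x^-$ and $y^-$ by Lemma 3.4, applied to $(E,T)$ and $(E',T)$ respectively. The only triangle of $\tau_k$ containing both edges is $T$. Hence $x^-$ and $y^-$ can be nonzero at the same point only in the parallelogram

$$\Omega_0=T\cap\{\lambda\le n_i/\Lambda,\ \lambda'\le n_i/\Lambda\},$$

which consists of $2n_i^2$ triangles of $\tau_{k'}$.

We require that $x^-$ vanish at the nodes of $N_{k'}$ in $\Omega_0$, and that $D_{E''}x^-=0$ for all edges $E''\subset\Omega_0$ of $\tau_{k'}$. Since $D_{E''}x^-\in C_{k'}(E'')$, these are at most $6n_i^2d_{j'}$ linear conditions on $x$. On a triangle $T''\subset\Omega_0$ of $\tau_{k'}$, the function $x^-$ then coincides with $w=D_{T''}x^-$. As $U$ splits on level $k'$, we have $w\in Y_k(T)\cap U^-(n_i/\Lambda)$. Therefore

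$$\|w\|^2=a(x^-,w)=a(x,w)=0 .$$

Thus $x^-=0$ on $\Omega_0$, and $a(x^-,y^-)=0$.

If in addition $x$ and $y$ lie in the subspaces of Lemma 3.4, then

$$|a(x,y)|=|a(x^-,y-y^-)+a(x-x^-,y)|\le\theta_i\|x\|\,\|y\|.$$

At most $6m_02^{j-h}$ further conditions on $x$ ensure that $y=\Pi_{X_k(E')}x$ lies in the subspace of Lemma 3.4 for $E'$. Consequently $\|\Pi_{X_k(E')}x\|\le\theta_i\|x\|$ on a subspace of $X_k(E)$ of codimension at most

$$r=12m_02^{j-h}+6n_i^2d_{j'} .$$

We intersect these subspaces for the neighbours of $E$. By (2.8), $B_E$ has at most $4r$ eigenvalues exceeding $\theta_i^2$. Lemma 2.2 b) gives $\dim C_k(E)\le2m_0+8r$, and (3.4) follows. □

We can now prove the main result.

**Theorem 3.2.** *Let the form* (2.1) *on the uniformly refined plane triangulation $\tau_l$ satisfy* (2.2) *and* (2.3), *with arbitrary $\gamma<1$ and $\beta\ge1$. Let $0<\delta\le\frac14$, and let $M$ be the matrix constructed in Section 2.*

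a) *The eigenvalues of $M^{-1}A$ lie in $[1-\delta,(1-\delta)^{-1}]$.*

b) *The storage, and the work to solve a system with $M$, are at most*

$$CN\Big(\log\frac{\beta}{1-\gamma^2}+\log\log\frac1\delta\Big),$$

*where $C$ depends only on $p$, $q$ and the number of triangles in $\tau_1$.*

c) *The matrix $M$ can be computed in $O(N)$ operations if*

$$\gamma^2<1-16^{-1/(\omega-2)}. \tag{3.5}$$

*Otherwise it can be computed in $O(N^{\omega\alpha/2})$ operations for every $\alpha>\alpha_0$, with $\alpha_0<1$ given by* (1.1). *The constants in this part depend also on $\gamma$, $\beta$, $\delta$, $\alpha$ and the multiplication algorithm, but not on $l$.*

*Proof.* Part a) is Theorem 3.1 a).

For b), note that $1+3K^{1/2}\ln K\le4K$ for $K\ge1$. Since $K_h\le2^{(\mu-1)h}$, condition (3.2) holds whenever $\mu h\le j_{i-1}-2$. Hence $h_i\ge j_{i-1}/\mu-2$. Put $\eta_i=2^{-j_i}d_{j_i}$ for those $i\ge0$ with $j_i<l$. By (3.1) and (3.4),

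$$\eta_0=m_0,\qquad\eta_i\le396\,m_02^{-j_{i-1}/\mu}+\tfrac12\eta_{i-1}. \tag{3.6}$$

Let $\Delta_i=j_i-j_{i-1}=b+2i-1$ and $\Theta=\sum_i\Delta_{i+1}\eta_i$, which is a finite sum. By (2.10) the numbers $2^{-j}d_j$ do not increase, so

$$\sum_{j<l}4^{-j}d_j^2\le m_0\Theta .$$

Multiply (3.6) by $\Delta_{i+1}$ and sum. Since $\Delta_{i+1}\le\frac32\Delta_i$, we get

$$\Theta\le m_0\Delta_1+396\,m_0\sum_{i\ge1}\Delta_{i+1}2^{-j_{i-1}/\mu}+\tfrac34\Theta .$$

As $\Delta_{i+1}\le2\Delta_{i-1}$ for $i\ge2$, the sum on the right is at most

$$\Delta_2+2\int_0^\infty2^{-t/\mu}\,dt\le b+3+3\mu .$$

Thus $\Theta=O(m_0(b+\mu))$. Since $b=O(\log\xi)$, part b) follows from (2.11).

For c), let $\alpha_0<\alpha'<\alpha''<\alpha$. We show that

$$d_j\le C2^{\alpha j},\qquad0\le j<l, \tag{3.7}$$

where from now on $C$ denotes constants independent of $i$, $j$ and $l$. We have $K_h^{1/2}\ln K_h\le C(1+h)^2\kappa^{h/2}$, and $\alpha'>\alpha_0$ is equivalent to $\kappa^{(1-\alpha')/2}<2^{\alpha'}$. We may take $\alpha'<1$. Then $h=\lfloor(1-\alpha')j_{i-1}\rfloor$ satisfies (3.2) for all large $i$, whence $2^{j_{i-1}-h_i}\le C2^{\alpha'j_{i-1}}$ for all $i$.

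Since $\log\Lambda_i=O(i)$ and $j_i\ge i^2$, the first term in (3.4) is at most $C2^{\alpha''j_i}$. The numbers $\zeta_i=2^{-\alpha''j_i}d_{j_i}$ therefore satisfy

$$\zeta_i\le C+48\,n_i^2\Lambda_i^{-\alpha''}\zeta_{i-1}.$$

The coefficient of $\zeta_{i-1}$ does not depend on $l$, and it tends to zero because $n_i=O(i^2)$. Hence $\zeta_i\le C$. For $j_i\le j<j_{i+1}$, (2.10) gives $d_j\le\Lambda_{i+1}d_{j_i}\le C2^{\alpha j}$, which is (3.7).

By (2.11) we now have

$$w_{\rm set}\le CN\sum_{j<l}2^{(\omega\alpha-2)j}.$$

Condition (3.5) says that $\kappa^{\omega-2}<16$, that is, $\omega\alpha_0<2$. In this case we choose $\alpha<2/\omega$, and the sum is bounded. Otherwise $\omega\alpha>2$, and $4^l=O(N)$ gives $w_{\rm set}=O(N^{\omega\alpha/2})$. □

## 4 Applications and Conclusions

We first give a class of problems in which $\gamma$ can be arbitrarily close to one. Consider plane elasticity with linear elements, so that $p=1$, $q=2$ and

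$$a(u,v)=\int_\Omega\varrho\,\big(2e(u):e(v)+\operatorname{div}u\,\operatorname{div}v\big)\,dx .$$

Here $e(u)$ is the symmetric gradient, and $\varrho>0$ is constant on the triangles of the *finest* mesh. Write $\varrho(T)=\int_T\varrho\,dx$. We assume only that, for some $0<\vartheta\le\frac14$,

$$\varrho(T')\ge\vartheta\,\varrho(T)\qquad\text{whenever } T\in\tau_k,\ T'\in\tau_{k+1},\ T'\subset T.$$

For small $\vartheta$ the contrast in $\varrho$ can be a high power of $N$.

For $v\in V_{k+1}$ and $T\in\tau_k$, let $b_T(v)$ be the sum of the four constant values of $2e(v):e(v)+(\operatorname{div}v)^2$ in $T$. Then

$$\vartheta\varrho(T)\,b_T(v)\le a_T(v,v)\le\varrho(T)\,b_T(v).$$

The form $b_T$ vanishes only on rigid motions, and these are reproduced by $I_k$. Hence $b_T(I_kv)\le c\,b_T(v)$. On functions which vanish at the vertices of $T$, the form is definite, so its diagonal part is at most $c\,b_T$. The constant $c$ depends only on $\tau_1$, since every triangle is homothetic to one in $\tau_1$.

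Summing over $T$, we obtain (2.3) with $\beta\le c/\vartheta$, and $\|I_kv\|^2\le(c/\vartheta)\|v\|^2$ on $V_{k+1}$. The last inequality is equivalent to (2.2) with $\kappa=c/\vartheta$. Theorem 3.2 with $\delta=\frac14$ thus gives a relative condition number below $2$, with $O(N\log\vartheta^{-1})$ operations per solution.

The earlier conditions can fail in this class. Fix an interior vertex of $\tau_1$, and give the subtriangles at this vertex the share $\vartheta$ on every level. If $v$ is a nodal basis function of level $k+k_0$ at this vertex, then

$$\|I_kv\|^2=(4\vartheta)^{-k_0}\|v\|^2 .$$

Therefore $\gamma^2\ge1-4\vartheta$, and the loss is repeated on each of the $k_0$ levels. For $\vartheta\le\frac1{64}$ we have $\gamma^2\ge\frac{15}{16}$.

We turn to the total work. By Theorem 3.2, the preconditioned iteration is of optimal order for all $\gamma<1$. When the computation of $M$ is included, (3.5) gives optimal order in the following ranges, to be compared with $\gamma^2<\frac89$ in [2].

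| Matrix multiplication | $\omega$ | Sufficient condition |
|---|---|---|
| classical | $3$ | $\gamma^2<15/16$ |
| Strassen [23] | $\log_27$ | $\gamma^2\le30/31$ |
| Coppersmith and Winograd [8] | $2.376$ | $\gamma^2\le1-1/1500$ |
| preprints [21, 22] | any number above $9/4$ | $\gamma^2<1-2^{-16}$ |

If $\omega$ could be taken arbitrarily close to $2$, no restriction would remain. Outside the range (3.5) we have not obtained linear work for the computation of $M$. Our bound there is still of lower order than the $O(N^{\omega/2})$ operations of nested dissection.

The dependence on the accuracy is also improved. By Theorem 3.2 a), the vector $M^{-1}\underline f$ approximates $A^{-1}\underline f$ with relative error at most $2\delta$ in the energy norm. For fixed $\gamma$ and $\beta$, once $M$ has been computed for the desired $\delta$, each right-hand side therefore costs $O(N\log\log\delta^{-1})$ operations. The usual estimate for iteration with a fixed spectrally equivalent preconditioner is $O(N\log\delta^{-1})$.

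The constants have not been optimized. The parameter $b$ exceeds $40$, so with the levels (2.7) no compression takes place on meshes of practical size, and the method reduces there to nested dissection. Theorem 3.1 holds, with the same proof, for any increasing sequence $j_i$, but the work estimates have been proved only for (2.7). Rounding errors, local refinement and three space dimensions have not been considered.
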